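# Adaptive Defense in Exact Epidemic Dynamics: A Node-Wise Cost Bound, and Self-Tuning to the Threshold on Lattices and Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Lu, Xu and Zhan proposed a defense against Susceptible-Infectious-Susceptible (SIS) spreading that needs no knowledge of the network or the virus: each node raises its cure rate at a speed $\rho$ times its own infection level. They proved that this ends the epidemic in a mean-field model, and asked which adaptive strategies are optimal. We study what the law spends in the exact stochastic model, the contact process, where a node sees only whether it is infected.

Our first result covers any directed network with bounded initial cure rates and total infection rate at most $\Gamma$ into each node. For $\rho\le\Gamma^2$, the expected total increase of a node's cure rate is at most $68\Gamma$ times that node's equilibrium infection probability under the initial rates and a weak outside attack of rate $\rho/(34\Gamma)$.

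Our second result covers $\mathbb Z^d$, for every $d\ge1$, and all regular trees. Start from a common cure rate that is too low and from independent infections of positive density. Then, as $\rho\to0$, the final cure rate of each node converges in $L^1$ to the exact critical value. The same holds on average over the nodes of tori and random regular graphs, when the size tends to infinity first.

**Keywords:** adaptive defense, epidemic threshold, contact process, self-organized criticality

## 1. Introduction

An epidemic threshold tells a defender how much cure is enough. Using it is difficult for two reasons. The defender rarely knows the infection rates or the topology. Even when both are known, the familiar eigenvalue threshold is only a sufficient condition for the stochastic process to die out, and no formula for the true threshold is known even on a line.

Xu et al. [2014] addressed the first difficulty with a *fully-adaptive* defense. Node $v$ adjusts its cure rate by $d\beta_v/dt=\rho\, i_v(t)$, where $i_v$ is its infection probability. They showed that the infection then dies out in their mean-field equation. They also observed in simulation that the resulting cure rates were economical, and left optimality open.

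Since this law never lowers a rate, the central question is where it stops. In the stochastic model the rates are random, differ between nodes, and depend on the infection that they are meant to control. The virus could conceivably linger near nodes whose rates have lagged, and from there push the other rates far beyond what is needed. We bound this effect on general networks. On lattices and regular trees we show that it vanishes for slow adaptation, so that the law overcomes the second difficulty as well.

### 1.1 Our Contributions

We run the law on the exact SIS process, with $i_v(t)$ replaced by the observed state of $v$.

- **A node-wise cost bound (Theorem 1).** Suppose that the initial cure rates are bounded, the incoming infection rates total at most $\Gamma$ at each node, and $\rho\le\Gamma^2$. At any stopping time, the expected further increase of a node's rate is at most $68\Gamma$ times its equilibrium infection probability under the current rates and a weak outside attack. The constant does not depend on the size of the network, and the initial infection is arbitrary.

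- **Self-tuning to the exact threshold (Theorem 2 and Section 3).** Consider $\mathbb Z^d$ or a regular tree, with a common initial rate below the critical rate $\beta_c$ and independent initial infections of positive density. The final rates converge to $\beta_c$ as $\rho\to0$. This is the least uniform rate that a fully informed defender could use to end the epidemic. The nodes reach it without communicating.

The main tool is a Hamilton–Jacobi inequality for the expected time during which a *set* of nodes contains an infection. We solve it approximately in terms of the equilibrium of the non-adaptive process. The proofs use no moment closure and no information about critical exponents.

### 1.2 Related Work

The closest work is that of Xu et al. [2014] and Walsh et al. [2023]. The latter analyze a family of decentralized adaptive-gain controllers for the deterministic network model, and prove elimination with finite limiting gains. Neither paper analyzes the stochastic process. The eigenvalue condition is studied in [Ganesh et al. 2005; Chakrabarti et al. 2008]. For the stochastic process, Borgs et al. [2010] and Drakopoulos et al. [2014] allocate cure using knowledge of the graph. Crokidakis and Argollo de Menezes [2012] study, by mean-field theory and simulation, an SIS model whose infection rate falls with reinfection. We know of no earlier theorem that identifies the limit of a local adaptive cure law with the critical point of the contact process.

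Theorem 2 is also a statement about self-organized criticality. Dickman et al. [2000] explain that phenomenon by slow feedback acting on an absorbing-state transition. They set the contact process aside, because adjusting its rate according to the global activity amounts to tuning by hand. Here the adjustment is local, although it leads to a frozen final state rather than a driven stationary one. Recent rigorous results for other mechanisms include activated random walk in dimension one [Hoffman et al. 2026] and the Bak–Sneppen model [Hénard 2026].

Several ideas come from elsewhere. In homogeneous percolation, shifting the parameter by the order of the magnetization makes the model subcritical [Aizenman and Barsky 1987; Hutchcroft 2020; Vanneuville 2023]; see [Bezuidenhout and Grimmett 1991] for sharpness of the contact process. Theorem 1 is a node-wise, adaptive analogue. It was suggested by the decision-tree inequality of O'Donnell et al. [2005], since the law adds cure where the infection explores, but the proof does not use that inequality. The logarithmic transform and the comparison argument are standard for Hamilton–Jacobi equations, and the quadratic penalty is an inf-convolution in the manner of Lasry and Lions [1986].

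**Outline:** Section 2 gives the model and the two theorems. Section 3 applies them to lattices, trees and finite networks. Section 4 lists open problems.

## 2. Exact Adaptive Dynamics: Model and Analysis

### 2.1 The model

**Primary parameters.** Let $V$ be a finite or countable set of nodes. An infected node $u$ infects $v\ne u$ at rate $\gamma_{uv}\ge0$. We fix $\Gamma>0$ such that
$$\sum_u\gamma_{uv}\le\Gamma\qquad\text{for all }v\in V.$$
The infected set at time $t$ is $\xi_t$, and $\xi_t(v)$ is its indicator. An infected node $v$ is cured at rate
$$\beta_v(t)=b_v+\rho\int_0^t\xi_s(v)\,ds,\tag{2.1}$$
where $\rho>0$ and $b=(b_v)$ is a bounded nonnegative vector. The *static* process keeps its cure rates fixed at $b$.

**Graphical construction.** We use the usual construction [Liggett 1999], with labeled cure marks. Arrows $u\to v$ occur at the times of a Poisson process of rate $\gamma_{uv}$. Each node $v$ carries a unit-intensity Poisson process of marks $(t,y)\in\mathbb R\times(0,\infty)$, and a mark cures $v$ if $y\le\beta_v(t)$. All these processes are independent.

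The number of nodes reached by tracing arrows backward from one node for time $s$ is dominated by a pure birth process with mean $e^{\Gamma s}$. Up to time $t$, only marks with $y\le\sup b+\rho t$ matter. Hence $(\xi_t,\beta(t))$ is well defined and has the strong Markov property.

**The dual process.** Trace arrows backward from $(v,t)$, and end a path when it meets a mark with $y\le b_u$ at a node $u$. Let $\zeta_s$ be the set reached at time $t-s$. It is a Markov chain on finite sets, with generator
$$Lf(Z)=\sum_{v\in Z}\sum_{u\notin Z}\gamma_{uv}\,[f(Z\cup u)-f(Z)]-\sum_{v\in Z}b_v\nabla_vf(Z),$$
where $\nabla_vf(Z)=f(Z)-f(Z\setminus v)$. We write $\zeta^Z$ for this chain started from $Z$, and $\tau^Z$ for its extinction time. Then $\mathsf P(\tau^v>t)$ is the probability that $v$ is infected at time $t$ in the static process started from $V$. Its limit $\theta_v(b)=\mathsf P(\tau^v=\infty)$ is the *endemic level* of $v$.

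**The benchmark.** Add to the static process an outside attack that infects each node at rate $h>0$. Let $\eta$ be the set of nodes whose dual, started at time $0$, meets an attack point. The law of $\eta$ is the equilibrium of this process. Put $M_v(b,h)=\mathsf P(v\in\eta)$. For every $T$,
$$\theta_v(b)\le M_v(b,h)=1-\mathsf E\exp\Big(-h\int_0^\infty|\zeta^v_s|\,ds\Big)\le \mathsf P(\tau^v>T)+\frac{h\,e^{\Gamma T}}{\Gamma}.\tag{2.2}$$
In particular, $M_v(b,h)\to\theta_v(b)$ as $h\to0$. The outside attack belongs to the benchmark only and does not act on $\xi_t$.

| Notation | Meaning |
|---|---|
| $\xi_t$, $\beta_v(t)$ | infected set and cure rates under adaptive defense |
| $\rho$, $\Gamma$ | adaptation gain; bound on the total infection rate into a node |
| $\zeta^Z$, $\tau^Z$, $L$ | static dual, its extinction time, its generator |
| $\theta_v(b)$ | endemic level under static rates $b$ |
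| $\eta$, $M_v(b,h)$ | static equilibrium under outside attack $h$, and its marginals |

### 2.2 The cost of fully-adaptive defense in arbitrary networks

**Theorem 1.** *(a node-wise bound on the cure that is added)* Let $0<\rho\le\Gamma^2$ and $h=\rho/(34\Gamma)$. For every initial infected set and every $w\in V$,
$$\mathsf E[\beta_w(\infty)]-b_w\le68\,\Gamma\,\min\Big\{M_w(b,h),\ \frac18\Big\}.$$

**Proof.** Throughout, $Z$ denotes a finite set of nodes.

*Step 1: an inequality satisfied by the adaptive process.* Fix $S<\infty$ and put
$$f_Z(\xi)=\mathbf 1\{\xi\cap Z\ne\emptyset\},\qquad H(Z)=\mathsf E\int_0^Sf_Z(\xi_t)\,dt.$$
We claim that
$$LH(Z)-\frac\rho2\sum_{v\in Z}\big(\nabla_vH(Z)\big)^2\ge-1.\tag{2.3}$$

For $v\in Z$, let
$$I_v(t)=\mathbf 1\{\xi_t\cap Z=\{v\}\}=f_Z(\xi_t)-f_{Z\setminus v}(\xi_t).$$
The drift of $f_Z(\xi_t)$ is
$$\sum_{v\in Z}\sum_{u\notin Z}\gamma_{uv}\,[f_{Z\cup u}(\xi_t)-f_Z(\xi_t)]-\sum_{v\in Z}\beta_v(t)I_v(t).$$
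Dynkin's formula therefore gives
$$-1\le\mathsf E[f_Z(\xi_S)-f_Z(\xi_0)]=LH(Z)-\sum_{v\in Z}\mathsf E\int_0^S(\beta_v(t)-b_v)I_v(t)\,dt.$$
Since $\xi_s(v)\ge I_v(s)$, the law (2.1) implies
$$\int_0^S(\beta_v(t)-b_v)I_v(t)\,dt\ge\rho\int_0^S\!\!\int_0^tI_v(s)I_v(t)\,ds\,dt=\frac\rho2\Big(\int_0^SI_v(t)\,dt\Big)^2.$$
As $\mathsf E\int_0^SI_v(t)\,dt=\nabla_vH(Z)$, Jensen's inequality proves (2.3).

*Step 2: a comparison function.* For a finitely supported $p\in[0,1]^V$, let
$$U(p)=\mathsf E\prod_v\big(1-p_v\eta(v)\big).$$
Define $\Phi(\emptyset)=0$ and
$$\Phi(Z)=\min_{p\in[0,1]^Z}\Big\{-\log U(p)+\frac18\sum_{v\in Z}(1-p_v)^2\Big\},\tag{2.4}$$
where $p$ is extended by zero outside $Z$. The minimum is attained and finite, because the objective is lower semicontinuous and is finite at $p=0$.

The weights have the following purpose. With $p\equiv1$, applying $L$ to the logarithm produces quadratic errors both when a node joins $Z$ and when one leaves. A law that changes only cure rates supplies, in (2.3), a quadratic term only for nodes that leave. The weights convert the first kind of error into the second.

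There is a constant $c>0$ such that
$$\Phi(Z)\ge c|Z|.\tag{2.5}$$
Indeed, $v\in\eta$ whenever the last attack on $v$ before time $0$ is more recent than its last effective cure mark. These events are independent and have probability at least $c_0=h/(h+\sup b)$. Hence $-\log U(p)\ge c_0\sum_vp_v$. Finally, $c_0x+(1-x)^2/8$ has a positive minimum on $[0,1]$.

In Steps 3–5 we prove that $\nabla_v\Phi\ge0$ and
$$L\Phi(Z)\le-\frac23h|Z|+(32\Gamma+64h)\sum_{v\in Z}\big(\nabla_v\Phi(Z)\big)^2.\tag{2.6}$$
Fix $Z\ne\emptyset$ and a minimizer $p$ in (2.4). For $v\in Z$ and $u\notin Z$, write
$$q_v=1-p_v,\qquad F_v=\prod_{z\in Z\setminus v}\big(1-p_z\eta(z)\big),$$
$$a_v=\frac{\mathsf E[\eta(v)F_v]}{U(p)},\qquad a_{uv}=\frac{\mathsf E[\eta(u)(1-\eta(v))F_v]}{U(p)}.$$
Changing $p_v$ to $x$ multiplies $U(p)$ by $1-(x-p_v)a_v$. The derivative of the objective in $p_v$ is thus $a_v-q_v/4$. It vanishes if $0<p_v<1$. If $p_v=1$ it is nonpositive, which forces $a_v=0$. Therefore
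$$a_v=q_v/4\qquad\text{whenever }p_v>0.\tag{2.7}$$

*Step 3: removing a node.* Use the restriction of $p$ as a candidate for $\Phi(Z\setminus v)$. Since $p_va_v=p_vq_v/4$ and $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
$$\nabla_v\Phi(Z)\ge\log(1+p_va_v)+\frac{q_v^2}8\ge\frac{p_vq_v}4-\frac{p_vq_v^2}{32}+\frac{q_v^2}8.$$
The right side is at least $p_vq_v/4$. It also equals $\frac{q_v}8(1+p_v-p_vq_v/4)$. Hence
$$\nabla_v\Phi(Z)\ge\max\{p_va_v,\ q_v/8\}.\tag{2.8}$$

*Step 4: adding a node.* We show that, for $v\in Z$ and $u\notin Z$,
$$\Phi(Z\cup u)-\Phi(Z)\le p_va_{uv}+\tfrac12q_v^2.\tag{2.9}$$
Abbreviate $q=q_v$ and $a=a_{uv}$. Giving $u$ weight zero shows that the left side is at most $1/8$. This settles the cases $q\ge1/2$ and $p_va\ge1/8$.

In the remaining case, $p_v>1/2$ and $a<1/4$. Define a candidate $p'$ by
$$p'_v=1,\qquad p'_u=p_v-2a\in[0,1],$$
leaving the other weights unchanged. By (2.7), $U(p')=(1-x)U(p)$, where
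$$x=q^2/4+(p_v-2a)a.$$
We have $0\le x\le3/16$ and $x\le q/8+a$. On this range, $-\log(1-x)\le x+\frac23x^2$. The penalty increases by
$$\tfrac18\big[(q+2a)^2-q^2\big]=\tfrac12qa+\tfrac12a^2.$$
Adding these contributions gives
$$\Phi(Z\cup u)-\Phi(Z)\le p_va+\frac{25}{96}q^2+\frac23qa-\frac56a^2\le p_va+\Big(\frac{25}{96}+\frac2{15}\Big)q^2,$$
which proves (2.9).

The same choice handles singletons. Write $M=M_w(b,h)$. Weight zero gives $\Phi(\{w\})\le1/8$. If $M<1/8$, weight $1-2M$ gives $\Phi(\{w\})\le M-2M^2+\frac23M^2+\frac12M^2\le M$. Thus
$$\Phi(\{w\})\le\min\{M_w(b,h),\,1/8\}.\tag{2.10}$$

*Step 5: using stationarity.* The expected drift of $\prod_{v\in Z}(1-p_v\eta(v))$ is zero in equilibrium. That is,
$$\sum_{v\in Z}p_vb_v\,\mathsf E[\eta(v)F_v]=\sum_{v\in Z}p_v\,\mathsf E\Big[\Big(h+\sum_u\gamma_{uv}\eta(u)\Big)(1-\eta(v))F_v\Big].$$
Divide by $U(p)$ and drop the nonnegative terms with $u\in Z$:
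$$\sum_{v\in Z}b_vp_va_v\ge h\sum_{v\in Z}p_v(1-q_va_v)+\sum_{v\in Z}\sum_{u\notin Z}\gamma_{uv}p_va_{uv}.$$
By (2.7),
$$p_v(1-q_va_v)=p_v(1-q_v^2/4)\ge1-q_v-q_v^2/4\ge\tfrac23-q_v^2.$$
Combining the last two displays with (2.8) and (2.9), we obtain
$$L\Phi(Z)\le-\frac23h|Z|+\Big(\frac\Gamma2+h\Big)\sum_{v\in Z}q_v^2.$$
Since $q_v\le8\nabla_v\Phi(Z)$, this proves (2.6).

*Step 6: comparison.* Let $K=68\Gamma/\rho$ and $\Psi=K\Phi$. Then $Kh=2$. Also $h\le\Gamma/34$, so $32\Gamma+64h\le34\Gamma=\rho K/2$. Thus (2.6) yields
$$L\Psi(Z)-\frac\rho2\sum_{v\in Z}\big(\nabla_v\Psi(Z)\big)^2\le-\frac43\qquad(Z\ne\emptyset).\tag{2.11}$$

Suppose that $m=\sup_Z[H(Z)-\Psi(Z)]$ is positive. It is finite because $H\le S$. For $0<\varepsilon<m$, choose $Z$ with $H(Z)-\Psi(Z)\ge m-\varepsilon$. Then $Z\ne\emptyset$, and $|Z|\le S/(Kc)$ by (2.5). Every finite $Z'$ satisfies
$$H(Z')-H(Z)\le\Psi(Z')-\Psi(Z)+\varepsilon.$$
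Consequently,
$$LH(Z)\le L\Psi(Z)+\varepsilon|Z|(\Gamma+\sup b),$$
$$0\le\nabla_v\Psi(Z)\le\nabla_vH(Z)+\varepsilon\le S+\varepsilon.$$
Now (2.3) and (2.11) give $-1\le-4/3+O(\varepsilon)$, with a constant independent of the choice of $Z$. This is false for small $\varepsilon$, so $H\le\Psi$.

Finally, $\mathsf E[\beta_w(S)]-b_w=\rho H(\{w\})\le68\Gamma\,\Phi(\{w\})$. Apply (2.10) and let $S\to\infty$. ∎

The law (2.1) and the strong Markov property give the following consequence.

**Corollary 1.** *(dying out, and a bound on overshoot)* Under the assumptions of Theorem 1, the expected total time during which any given node is infected is at most $8.5\,\Gamma/\rho$. For every stopping time $\sigma$, with $\mathcal F_\sigma$ the history up to $\sigma$,
$$\mathsf E[\beta_w(\infty)-\beta_w(\sigma)\mid\mathcal F_\sigma]\le68\,\Gamma\,M_w(\beta(\sigma),h)\qquad\text{on }\{\sigma<\infty\}.\tag{2.12}$$

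**Discussion.** Once the current rates would hold the benchmark infection probability of $w$ below $\varepsilon$, the law adds at most $68\Gamma\varepsilon$ to $\beta_w$ in expectation. This is true however uneven the rates have become, and even if the virus is still endemic elsewhere. The node never needs to compute $M_w$.

Only Step 1 involves the adaptive process, so Theorem 1 also covers two variants on finite networks.

- The infection rates may vary predictably in time, provided they stay below $\gamma_{uv}$. This only lowers the drift of $f_Z$, and (2.3) remains valid.
- The law may be used in its original form $d\beta_v/dt=\rho\,\mathsf P(v\in\xi_t)$. Then $\beta_v$ is deterministic, and Step 1 applies with $\mathsf E I_v$ in place of $I_v$.

### 2.3 Sufficient conditions for stopping exactly at the threshold

Let $G$ be an infinite, connected, vertex-transitive undirected graph of finite degree $\Delta$. Give each edge infection rate $\gamma>0$ in both directions, and take $\Gamma=\gamma\Delta$. When all static cure rates equal a number $b$, the dual is the usual contact process and $\theta_v=\theta(b)$ does not depend on $v$. The *critical cure rate* is
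$$\beta_c=\sup\{b:\theta(b)>0\}\in(0,\Gamma].$$
The function $\theta$ is nonincreasing. It is a decreasing limit of the continuous functions $b\mapsto\mathsf P(\tau^v>T)$, so it is left-continuous.

We use two conditions on the static process. Section 3 confirms both for lattices and regular trees.

- **(C1)** $\theta(\beta_c)=0$.
- **(C2)** For each $b\in(0,\beta_c)$ there are $C,c>0$ such that, for all $t\ge0$ and all finite $Z$,
$$\mathsf P(t<\tau^v<\infty)\le Ce^{-ct},\qquad \mathsf P(\tau^Z<\infty)\le Ce^{-c|Z|}.$$

**Theorem 2.** *(slow adaptation finds the exact threshold)* Suppose that $G$ satisfies (C1) and (C2). Let every initial cure rate equal $b_0\ge0$, and let the nodes be initially infected independently with probability $i_0\in(0,1]$. Then, for every node $v$,
$$\lim_{\rho\to0}\mathsf E\big|\beta_v(\infty)-\max\{b_0,\beta_c\}\big|=0.$$

**Proof.** Let $B(v,R)$ be the ball of radius $R$ about $v$. Let $\theta_{T,R}(b)$ be the probability that the dual from $v$, with cure rate $b$, is alive at time $T$ or has left $B(v,R)$ by then. We have
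$$\lim_{T\to\infty}\lim_{R\to\infty}\theta_{T,R}(b)=\theta(b).\tag{2.13}$$

Assume first that $b_0<\beta_c$. Steps 1–4 show that the rates rise together to any level below $\beta_c$. Precisely, for each $\ell\in(b_0,\beta_c)$ there is $s_*>0$ such that
$$\mathsf P\big(\ell\le\beta_v(s_*/\rho)\le\beta_c\big)\to1\qquad\text{as }\rho\to0.\tag{2.14}$$
Step 5 uses Theorem 1 to control all later times.

*Step 1: two deterministic barriers.* Put $b_*=(\ell+\beta_c)/2$ and $\theta_*=\theta(b_*)>0$. For $0<\delta<\theta_*$, set $l_0=r_0=b_0$ and
$$r_{j+1}=r_j+\delta\big(\theta(l_j)+\delta\big),\qquad l_{j+1}=l_j+\delta\big(\theta(r_{j+1})-\delta\big).$$
Stop at the last index $J$ with $r_J\le b_*$. By induction, both sequences increase up to $J$ and $l_j\le r_j$. The increments of $r_j$ lie in $[\delta\theta_*,2\delta]$. Hence $J\le\beta_c/(\delta\theta_*)$ and $r_J>b_*-2\delta$.

Let $\Theta(x)=\int_0^x\theta(y)\,dy$. For $j<J$, monotonicity of $\theta$ gives
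$$\Theta(r_{j+1})-\Theta(r_j)\le\delta\,\theta(r_j)\theta(l_j)+\delta^2,$$
$$\Theta(l_{j+1})-\Theta(l_j)\ge\delta\,\theta(r_{j+1})\theta(l_{j+1})-\delta^2.$$
Subtract and sum over $j$. The products telescope, leaving
$$\theta_*(r_J-l_J)\le\Theta(r_J)-\Theta(l_J)\le\delta+2\delta^2J=O(\delta).$$
We may therefore fix $\delta$ so small that $[l_J,r_J]\subset[\ell,\beta_c]$.

Put $t_j=j\delta/\rho$. Call a quantity *negligible* if it is $O(\rho^k)$ for every $k$. We prove by induction on $j\le J$ that
$$\mathsf P\big(\beta_v(t_j)\notin[l_j,r_j]\big)\text{ is negligible.}\tag{2.15}$$
By transitivity, this probability does not depend on $v$. The case $j=0$ is trivial, and the case $j=J$ gives (2.14) with $s_*=J\delta$. Assume (2.15) for some $j<J$.

*Step 2: time averages.* Let $1\le T\le2\rho^{-1/2}$. Suppose that $Y_t\in[0,1]$ depends only on the arrows and marks with times in $[t-T,t]$, and that its mean $\mu$ does not depend on $t$. Then, for each fixed $x>0$,
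$$\mathsf P\Big(\Big|\rho\int_{t_j+T}^{t_{j+1}}Y_t\,dt-\delta\mu\Big|>x\Big)\text{ is negligible.}\tag{2.16}$$

To see this, let $n=\lfloor\delta/(\rho T)\rfloor-1$. The average of $Y$ over $[t_j+T,t_j+(n+1)T]$ is
$$\frac1T\int_0^T\frac1n\sum_{k=1}^nY_{t_j+kT+s}\,ds.$$
For each $s$ the summands are independent. By Jensen's inequality, Hoeffding's bound on the moment generating function persists after averaging over $s$. A deviation of size $y$ therefore has probability at most $2e^{-2ny^2}$. Here $n$ is at least of order $\rho^{-1/2}$, and the omitted times contribute $O(\rho T)=o(1)$. This proves (2.16).

*Step 3: the upper barrier.* By (2.13), choose $T\ge1$ and $R$, independent of $\rho$, with $\theta_{T,R}(l_j)\le\theta(l_j)+\delta/2$. Let $Y_t$ indicate the event defining $\theta_{T,R}(l_j)$ for the dual started from $(v,t)$.

Outside an event of negligible probability, $\beta_u(t_j)\ge l_j$ for all $u\in B(v,R)$. In that case $\xi_t(v)\le Y_t$ for all $t\ge t_j+T$. Indeed, an infection path ending at $(v,t)$ meets no mark with $y\le l_j$ while it is inside the ball after time $t_j$. Hence, outside an event of negligible probability,
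$$\beta_v(t_{j+1})\le r_j+\rho T+\rho\int_{t_j+T}^{t_{j+1}}Y_t\,dt\le r_{j+1},$$
where the last inequality uses (2.16).

*Step 4: the lower barrier.* Put $b=r_{j+1}\in(0,\beta_c)$. The rates are bounded by $b_0+J\delta$ up to time $t_{j+1}$. So Step 3 shows that
$$D=\sup_{u\in V,\ s\le t_{j+1}}\mathsf E\,(\beta_u(s)-b)^+$$
is negligible. We use a dual of limited size, which is unlikely to meet the rare nodes whose rates exceed $b$.

Set $N=T=\lceil\rho^{-1/2}\rceil$ and fix $t\in[t_j+T,t_{j+1}]$. Let $\zeta$ be the dual from $(v,t)$ with cure rate $b$. Let $\zeta'\subset\zeta$ follow the same rules, except that it ignores arrows whenever it has $N$ nodes. Put $X_t=\mathbf 1\{\zeta'_T\ne\emptyset\}$. All estimates below are uniform in $t$.

The function $Q(Z)=\mathsf P(\tau^Z<\infty)$ satisfies $LQ=0$. The drift of $Q(\zeta'_s)$ therefore vanishes below size $N$. At size $N$ it is at most $\Gamma NCe^{-cN}$, by (C2). Thus
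$$\mathsf E\,Q(\zeta'_t)\le1-\theta(b)+\varepsilon_\rho,\qquad\varepsilon_\rho=t_{j+1}\Gamma NCe^{-cN},$$
and $\varepsilon_\rho$ is negligible. When $X_t=0$ we have $Q(\zeta'_t)=1$. Also $\mathsf P(X_t=0)\ge\mathsf P(\tau^v\le T)$. It follows that
$$\mathsf EX_t\ge\theta(b)-\varepsilon_\rho,\qquad\mathsf E[X_tQ(\zeta'_t)]\le\mathsf P(T<\tau^v<\infty)+\varepsilon_\rho.\tag{2.17}$$
The last bound is negligible by (C2).

If $X_t=1$ but $v\notin\xi_t$, then one of the following two events occurs.

(i) *The set $\zeta'_t$ misses $\xi_0$.* Every node of $Z$ may leave the dual before adding another, so $Q(Z)\ge(b/(b+\Gamma))^{|Z|}$. Choose $\alpha\in(0,1]$ with $(b/(b+\Gamma))^\alpha\ge1-i_0$. Since $\xi_0$ is independent of $\zeta'$, Jensen's inequality gives
$$\mathsf P(X_t=1,\ \zeta'_t\cap\xi_0=\emptyset)\le\mathsf E[X_tQ(\zeta'_t)^\alpha]\le\big(\mathsf E[X_tQ(\zeta'_t)]\big)^\alpha.$$
This is negligible.

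(ii) *For some $s\le t$, a node $u\in\zeta'_{t-s}$ carries a mark $(s,y)$ with $b<y\le\beta_u(s)$.* The set $\zeta'_{t-s}$ depends only on the Poisson points after time $s$. The rate $\beta_u(s)$ depends only on $\xi_0$ and the points before $s$. By independence and the Mecke formula, the expected number of such marks is
$$\int_0^t\sum_u\mathsf P(u\in\zeta'_{t-s})\,\mathsf E(\beta_u(s)-b)^+\,ds\le tND.$$
This is also negligible.

Indeed, if neither event occurs, then $\zeta'$ contains a path from $\xi_0$ to $(v,t)$ that avoids every effective cure mark.

We conclude that $\mathsf E[X_t(1-\xi_t(v))]$ is negligible. Now
$$\beta_v(t_{j+1})\ge\beta_v(t_j)+\rho\int_{t_j+T}^{t_{j+1}}X_t\,dt-\rho\int_{t_j+T}^{t_{j+1}}X_t(1-\xi_t(v))\,dt.$$
Apply (2.16) and (2.17) to the first integral, and Markov's inequality to the second. Outside an event of negligible probability, the right side is at least $l_j+\delta(\theta(b)-\delta)=l_{j+1}$. This completes the induction and proves (2.14).

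*Step 5: no overshoot.* Put $t_*=s_*/\rho$. Since $\beta_v(t_*)\le b_0+s_*$, (2.14) gives
$$\limsup_{\rho\to0}\mathsf E|\beta_v(t_*)-\beta_c|\le\beta_c-\ell.\tag{2.18}$$
Fix $T$ and $R$. A dual whose cure rates are at least $\ell$ on $B(v,R)$ survives to time $T$ with probability at most $\theta_{T,R}(\ell)$. So (2.12) and (2.2) imply
$$\mathsf E[\beta_v(\infty)-\beta_v(t_*)]\le68\Gamma\Big[\theta_{T,R}(\ell)+\frac{he^{\Gamma T}}\Gamma+\sum_{u\in B(v,R)}\mathsf P(\beta_u(t_*)<\ell)\Big].\tag{2.19}$$
Let $\rho\to0$, then $R\to\infty$, then $T\to\infty$. Together with (2.18), this yields
$$\limsup_{\rho\to0}\mathsf E|\beta_v(\infty)-\beta_c|\le\beta_c-\ell+68\Gamma\,\theta(\ell).$$
As $\ell\uparrow\beta_c$, the right side tends to zero by left-continuity and (C1).

If $b_0\ge\beta_c$, apply (2.19) with $t_*=0$ and $\ell=b_0$, and use $\theta(b_0)=0$. ∎

**Physical meaning of Theorem 2.** A defense whose rates all stay below some $b<\beta_c$ cannot end this epidemic, because its infected set contains that of the static process with rate $b$. Thus $\beta_c$ cannot be improved as a common level of protection, and slow adaptation attains it in the limit. Moreover, if the final rates are frozen when $b_0\le\beta_c$, a new outbreak from one node converges in law, over any bounded time interval, to the critical contact process.

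## 3. Case Study: Lattices, Trees and Finite Networks

### 3.1 Confirmation of the conditions

**Proposition 1.** Conditions (C1) and (C2), and hence the conclusion of Theorem 2, hold on $\mathbb Z^d$ for every $d\ge1$ and on the regular tree of every degree $\Delta\ge3$.

**Proof.** On $\mathbb Z^d$, (C1) is the theorem of Bezuidenhout and Grimmett [1990], and (C2) is Theorem I.2.30 of [Liggett 1999]. On regular trees, (C1) is due to Pemantle [1992] and Morrow et al. [1994].

For (C2) on trees, we recall a standard branching argument. Call $v\in Z$ a *border node* of $Z$ if some component of the tree with $v$ deleted contains no node of $Z$. One such component, together with $v$, is the *region* of $v$. Regions of distinct border nodes are disjoint. We use two facts from [Lalley and Su 2017, Section 2, including Propositions 2.1 and 2.2]:

- At least half the nodes of any finite set are border nodes.
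- For $b<\beta_c$, the process started from $v$ and confined to its region has expected size tending to infinity.

Run this confined process for time $T$, and let $Y$ be its state. The border nodes of $Y\cup\{v\}$ other than $v$ number at least $|Y|/2-1$, and their regions lie within that of $v$. Repeating the construction from each of them embeds a Galton–Watson process in the contact process. For large $T$ it is supercritical, so its extinction probability $z$ is less than $1$. Independent copies at the border nodes of $Z$ give $\mathsf P(\tau^Z<\infty)\le z^{|Z|/2}$.

Conditioned on extinction, the Galton–Watson process is subcritical, so its lifetime has an exponential tail. Whenever it dies while the contact process is alive, start a new copy from an infected node. On $\{\tau^v<\infty\}$, the time $\tau^v$ is at most the total duration of the failures preceding the first success in a sequence of independent such trials. This geometric sum has an exponential tail, which completes (C2). ∎

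### 3.2 Large finite networks

Finite graphs $G_n=(V_n,E_n)$ *converge locally* to $G$ if, for each $R$, the fraction of nodes whose rooted $R$-ball is isomorphic to that of $G$ tends to $1$. Growing tori and boxes converge to $\mathbb Z^d$. Random $\Delta$-regular graphs converge, in probability, to the regular tree.

**Corollary 2.** *(finite networks)* Let $G_n$ have uniformly bounded degrees and converge locally to a graph $G$ as in Theorem 2. Use edge infection rate $\gamma$ and the initial conditions of that theorem. Then
$$\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \frac1{|V_n|}\sum_{v\in V_n}\mathsf E\big|\beta_v(\infty)-\max\{b_0,\beta_c(G)\}\big|=0.$$

**Proof.** Take $\Gamma$ to be $\gamma$ times the degree bound. Fix $\ell,T,R,\rho$ and $t_*$ as in Step 5 of Theorem 2. The rates on $B(v,R)$ at time $t_*$ are determined by tracing arrows backward for time $t_*$. In $G$, this exploration stays in $B(v,R')$ with probability tending to $1$ as $R'\to\infty$.

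Consider a node of $G_n$ whose $(R'+1)$-ball agrees with that of $G$. There these rates have the same law as in $G$, up to a total variation error that vanishes as $R'\to\infty$. Inequality (2.19) also holds at such a node, because Theorem 1 applies to $G_n$.

The other nodes form a vanishing fraction of $V_n$. By Theorem 1, each contributes at most $\beta_c+8.5\,\Gamma$ to the sum. Let $n\to\infty$ and then $R'\to\infty$, and conclude as in Step 5. ∎

**Discussion.** On a $\Delta$-regular finite graph, the eigenvalue condition asks for a cure rate above $\gamma\Delta$. On a long ring this is $2\gamma$. The numerical estimate of the critical point quoted by Dickman et al. [2000] corresponds to $\beta_c\approx0.606\,\gamma$. By Corollary 2, slow adaptation from zero on a long ring therefore settles at about 30% of the level prescribed by the eigenvalue condition.

## 4. Conclusion

We have bounded, node by node, the cure added by the adaptive law of Xu et al. in the exact SIS process on networks with bounded rates. On lattices and regular trees, from a common insufficient rate and independent initial infections, we have shown that the law stops at the critical rate in the limit of slow adaptation.

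Several questions remain. How fast is the convergence in Theorem 2? Does it hold for an outbreak from a single node, conditioned on becoming large? Can $\Gamma$ in Theorem 1 be replaced by a local quantity, which would improve the bound on networks with hubs? Finally, our optimality statement concerns a common level of protection. On heterogeneous networks, which allocation does the exact process select, and how does its total cost compare with the best non-uniform one?
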